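\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Prob}[1]{\text{Pr}\{#1\}}
\newcommand{\Exp}[1]{\text{E}\{#1\}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\DDD}{\textsc{D$^3$sync}}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{A Short Proof of the Convergence Time Bound for Discrete Dithered Desynchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Ashkiani and Scaglione on Discrete Dithered Desynchronization (\DDD), in their error-free model with $N$ nodes and parameter $\alpha\in(0,1)$. From any unbalanced schedule, the expected number of interactions until two shares of the frame move closer together is $\mathcal{O}(g(\alpha)N^3)$, where $g(\alpha)=\frac{1+\alpha}{24(1-\alpha)}$. The proof follows two tokens from the moving point of interaction and checks one explicit formula.

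When the frame has $\ell N$ slots for an integer $\ell\geq2$, the formula gives the exact worst case, which is asymptotic to $\frac32 g(\alpha)N^3$. It also yields the exact expression in the original theorem, which is an average over certain initial states rather than the maximum.
\end{abstract}
\begin{IEEEkeywords}
Desynchronization, quantized consensus, and convergence time.
\end{IEEEkeywords}

\section{Introduction}
Nodes that share a channel can build a Time Division Multiple Access (TDMA) schedule without a coordinator by spreading their periodic firing signals evenly over a frame. Protocols of this kind differ in how finely they may cut the frame. In \textsc{Desync} \cite{desync}, and in the proportional fair scheme of \cite{pfs}, a share can have any length. In the \emph{Discrete Dithered Desynchronization} (\DDD) algorithm of Ashkiani and Scaglione \cite{AS}, a share is a whole number of slots, and updates are rounded at random as in dithered consensus \cite{aysal}.

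The discrete problem is close to \emph{Quantized Consensus} \cite{quant}. From that work come two ideas used both in \cite{AS} and here: progress is measured by a sum of squares, and the slowest states have one high and one low outlier. In \cite{shang} and \cite{etesami}, where edges are activated at random, the meeting time of the outliers is controlled by a potential function for reversible walks that goes back to \cite{ctw}. In \DDD, however, the edges of a ring are activated in cyclic order. Such a sweep becomes time-homogeneous in a rotating frame, a correspondence familiar from the Rudvalis card shuffle (see \cite{wilson} and \cite[Lemma~2.1]{jiang}).

The main result of \cite{AS}, its Theorem~3, concerns the expected wait for a \emph{compression}, an interaction that brings two shares closer together. It states a worst case bound $\mathcal{O}(g(\alpha)N^3)$ and an exact expression, numbered (41) there. The only proof we know is the original one. It fixes the origin at one outlier, splits the states into three families, finds two boundary values by summing the first-step equations, solves four coupled recursions, and then sums each family. That two outliers are the worst case is argued informally.

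Our aim is a shorter, complete proof. We fix the origin at the active edge instead. The first-step equations are those of \cite{AS} in new coordinates, but their solution is now a single formula that can be checked by substitution, with no recursion to solve. A coupling of a few lines extends the bound to every unbalanced state. No result from the literature is assumed.

One part of the original statement needs a correction. Expression (41) is announced as the maximum over initial states, but it is computed in \cite[Appendix~C]{AS} as the mean over two-outlier states, and these differ for $N\geq3$. We prove the bound as stated, prove (41) as a mean, and obtain the true maximum as well. As in \cite{AS}, the exact values concern frames whose length is a multiple of $N$.

Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:token} reduces it to two tokens. Section~\ref{sec:time} gives the main theorem and deduces convergence. Section~\ref{sec:conc} concludes, and the two calculations are in the appendices.

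\section{The \DDD{} Algorithm}\label{sec:alg}
Let $N\geq2$ nodes share a frame of $L\geq N+2$ slots, with the slot as unit of time. (For $L=N$ or $N+1$ there is nothing to balance.) Each node has a counter modulo $L$ and fires when it overflows. We keep the assumptions of \cite{AS}: slot boundaries are aligned, the counters are initially distinct, and each node knows the exact offsets of the two counters adjacent to its own. Nodes are indexed modulo $N$ in the order of their counters.

When node $i-1$ fires, node $i$ moves its counter a fraction $1-\alpha$ of the way to the midpoint of the adjacent counters, where $\alpha\in(0,1)$. It then applies the dithered quantizer $\mathcal{Q}$. Here $\mathcal{Q}(x)$ equals $\lfloor x\rfloor$ or $\lceil x\rceil$, has mean $x$, and uses fresh randomness each time. Put
\begin{equation}
\rho=\frac{1-\alpha}{2},\quad
\theta=\frac{\rho}{1-\rho}=\frac{1-\alpha}{1+\alpha},\quad
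g(\alpha)=\frac{1}{24\theta},
\end{equation}
so that $0<\rho<\frac12$ and $0<\theta<1$.

Let $q_i$ be the gap between counters $i-1$ and $i$. The state $\qb=(q_1,\dots,q_N)$ consists of positive integers with sum $L$. Following \cite{AS}, we store $q_i$ at vertex $v_i$ of a ring. An update is then an \emph{interaction} on the \emph{active edge} $(v_i,v_{i+1})$:
\begin{equation}\label{eq:update}
\begin{aligned}
q_i'&=\mathcal{Q}\big((1-\rho)q_i+\rho q_{i+1}\big),\\
q_{i+1}'&=q_i+q_{i+1}-q_i'.
\end{aligned}
\end{equation}
The next active edge is $(v_{i-1},v_i)$.

\begin{definition}
A state is balanced, or a \emph{TDM state}, if no two of its values differ by more than one. If $L=\ell N$ for an integer $\ell\geq2$, a \emph{two-outlier state} has one value $\ell+1$, one value $\ell-1$, and all others equal to $\ell$.
\end{definition}

\begin{definition}
An interaction is a \emph{compression} if $|q_i'-q_{i+1}'|<|q_i-q_{i+1}|$. We write $T_1$ for the number of interactions up to and including the first compression,\footnote{The equations of \cite{AS} count in the same way. To count only the interactions before the compression, subtract one.} and $\bar T$ for the maximum of $\Exp{T_1}$ over all non-TDM initial states.
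\end{definition}

By rotational symmetry, $\bar T$ does not depend on which edge is active first.

\section{Analysis of the Two-Token Problem}\label{sec:token}
We first drive all initial states with the same randomness.

\begin{lemma}\label{lem:step}
Each interaction can be generated from its own independent variable $U$, uniform on $(0,1)$, so that the following holds when the active values differ by $m\geq0$.
\begin{enumerate}
\item If $m\geq2$ and $U<\rho m$, it is a compression, in which the larger value passes $k$ units to the smaller, with $1\leq k\leq m-1$.
\item In all other cases, the two values are exchanged if $U<\rho$ and stay in place if $U\geq\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:update}, the amount $k$ passed from the larger value to the smaller has the law of $\mathcal{Q}(\rho m)$. So we may take $k=\lceil\rho m-U\rceil$, which is nonzero exactly when $U<\rho m$. For $m\geq2$ we have $k\leq\lceil m/2\rceil\leq m-1$. Hence either $k\geq1$ and the new difference $|m-2k|$ is less than $m$, or $k=0$ and $U\geq\rho m>\rho$. For $m=1$, passing one unit is an exchange. For $m=0$, an exchange changes nothing.
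\end{proof}

When $(v_i,v_{i+1})$ is active, give $v_{i+1-j}$ the \emph{position} $j$, for $0\leq j\leq N-1$. The active vertices are always at positions $0$ and $1$, and after each interaction every position decreases by one modulo $N$.

\begin{definition}
The \emph{token process} starts with two identical tokens at positions $a<b$. In each step, the contents of positions $0$ and $1$ are exchanged if $U<\rho$; then, in any case, all positions decrease by one modulo $N$. Let $\tau\geq1$ be the first step that begins with the tokens at $(0,1)$ and has $U<2\rho$.
\end{definition}

\begin{lemma}\label{lem:couple}
If the initial values at positions $a$ and $b$ differ by at least two, then $T_1\leq\tau$. If they are the outliers of a two-outlier state, then $T_1=\tau$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:step}, the two values travel with the tokens until the first compression. If none occurs before step $\tau$, that step has $m\geq2$ and $U<2\rho\leq\rho m$, so it is a compression. In a two-outlier state the tokens carry the only pair of values with $m\geq2$, and this pair has $m=2$. Thus no compression can precede step $\tau$.
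\end{proof}

\section{Analysis of the Convergence Time}\label{sec:time}
It remains to find $\Exp{\tau}$. Let
\begin{equation}
c=\frac{N-1}{2},\qquad f(d)=\frac{N}{4\theta}\,d(N-d),
\end{equation}
and for $0\leq a<b\leq N-1$ define
\begin{equation}\label{eq:h}
\begin{aligned}
h(a,b)={}&f(b-a)+\Big(\frac{a+b}{2}-c\Big)\\
&+\begin{cases}
\theta c&\text{if }a\geq1,\\
\frac N2(b-c)&\text{if }a=0.
\end{cases}
\end{aligned}
\end{equation}
Informally, the first term is the gambler's ruin parabola for the distance between the tokens. The second is a clock, which drops by one in each step where neither token is active. The third accounts for the special role of position $0$, the only one at which a token can remain.

\begin{lemma}\label{lem:h}
The token process started at $(a,b)$ has $\Exp{\tau}=h(a,b)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:h}.\end{proof}

The main theorem follows by taking the maximum and the mean of \eqref{eq:h}.

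\begin{theorem}\label{thm:main}
Let $N\geq2$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item For every $L\geq N+2$,
\begin{equation}\label{eq:upper}
\bar T\leq\max_{a<b}h(a,b)\leq\tfrac32g(\alpha)N^3+N.
\end{equation}
In particular $\bar T=\mathcal{O}(g(\alpha)N^3)$, uniformly in $\alpha$ and $L$.
\item If $L=\ell N$ for an integer $\ell\geq2$, then
\begin{equation}\label{eq:lower}
\bar T=\max_{a<b}h(a,b)\geq\tfrac32g(\alpha)(N^3-N).
\end{equation}
\item For the same $L$, the mean of $\Exp{T_1}$ over all two-outlier states is
\begin{equation}\label{eq:mean}
g(\alpha)N^2(N+1)+\frac{\theta(N-1)(N-2)}{2N}+\frac12.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Over the denominator $24N(1-\alpha)(1+\alpha)$, the numerator of \eqref{eq:mean} is
\begin{multline*}
(1+\alpha)^2(N^4+N^3)+12(1-\alpha)^2N^2\\
+24(1-\alpha)(2\alpha-1)N+24(1-\alpha)^2,
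\end{multline*}
so \eqref{eq:mean} is exactly expression (41) of \cite{AS}. It is smaller than the maximum whenever $N\geq3$, because $h(0,N-1)-h(0,1)=Nc-1>0$. For example, take $N=3$, $L=6$ and $\alpha=\frac12$. Then $h(0,1)=4$, $h(0,2)=6$ and $h(1,2)=\frac{16}{3}$, so the mean is $\frac{46}{9}$ while $\bar T=6$.

The convergence results of \cite[Theorems~1 and~2]{AS} now follow from the counting argument of \cite{quant}.

\begin{corollary}\label{cor:conv}
The set of TDM states is never left. From any state it is reached almost surely, after a number $T$ of interactions satisfying
\begin{equation}\label{eq:total}
\Exp{T}\leq\frac{N-1}{2N}(L-N)^2\,\bar T.
\end{equation}
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:step}, interactions in a TDM state only permute its values. In general, the numbers $q_i-1$ are nonnegative with sum $L-N$, so
\begin{align*}
V\triangleq\sum_i\Big(q_i-\frac LN\Big)^2&=\sum_i(q_i-1)^2-\frac{(L-N)^2}{N}\\
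&\leq\frac{N-1}{N}(L-N)^2.
\end{align*}
A compression lowers $V$ by $2k(m-k)\geq2$, and other interactions preserve it. Hence there are at most $\frac{N-1}{2N}(L-N)^2$ compressions. By the strong Markov property, while the state is not TDM the wait for each has conditional mean at most $\bar T<\infty$.
\end{proof}

Thus $\Exp{T}=\mathcal{O}(g(\alpha)(L-N)^2N^3)$. The corresponding inequality in \cite{AS} has $N/8$ in place of the factor $\frac{N-1}{2N}\leq N/8$ in \eqref{eq:total}.

\section{Conclusion}\label{sec:conc}
Seen from the active edge, the wait for a compression in \DDD{} is dominated by a two-token stopping time whose mean is \eqref{eq:h}. This formula gives the cubic bound of \cite{AS} and almost sure convergence. For frames of $\ell N$ slots with $\ell\geq2$, it also gives the exact worst case and the exact two-outlier mean, whose ratio tends to $3/2$ as $N$ grows.

\appendices
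\section{Proof of Lemma \ref{lem:h}}\label{app:h}
We check that $h$ satisfies the first-step equations of the token process. For $a\geq2$ and $b\geq2$, these are
\begin{align}
h(a,b)&=1+h(a{-}1,b{-}1),\label{eq:s1}\\
h(0,b)&=1+\rho h(0,b{-}1)+(1{-}\rho)h(b{-}1,N{-}1),\label{eq:s2}\\
h(1,b)&=1+(1{-}\rho)h(0,b{-}1)+\rho h(b{-}1,N{-}1),\label{eq:s3}\\
h(0,1)&=1+(1{-}2\rho)h(0,N{-}1).\label{eq:s4}
\end{align}
Equation \eqref{eq:s1} is immediate from \eqref{eq:h}. For the next two, put $s=\frac N2(b-1-c)$ and $K=f(b)+\frac{b-1}{2}-c$. We have $f(b-1)=f(b)+s/\theta$ and $f(N-b)=f(b)$. Since $1+1/\theta=1/\rho$ and $1+\theta=1/(1-\rho)$, definition \eqref{eq:h} reads
\begin{align*}
h(0,b-1)&=K+s/\rho,\\
h(b-1,N-1)&=K+c/(1-\rho),\\
h(0,b)&=K+1+s+c,\\
h(1,b)&=K+1+s/\theta+\theta c.
\end{align*}
This gives \eqref{eq:s2} and \eqref{eq:s3}. Finally, $f(1)=f(N-1)=Nc/(2\theta)$, so
\[
h(0,N-1)=\frac{Nc}{2\rho},\qquad h(0,1)=1+\frac{Nc}{2\rho}-Nc,
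\]
which gives \eqref{eq:s4}.

Let $H_n$ be the value of $h$ at the token positions after $n$ steps if $n<\tau$, and let $H_n=0$ otherwise. Equations \eqref{eq:s1}--\eqref{eq:s4} imply $\Exp{H_{n+1}}=\Exp{H_n}-\Prob{\tau>n}$. Summing, we get
\[
\Exp{\min(\tau,n)}=H_0-\Exp{H_n}.
\]
The right side is bounded in $n$, so $\tau$ is almost surely finite. Hence $\Exp{H_n}\to0$ and $\Exp{\tau}=H_0$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Every non-TDM state has two values that differ by at least two. If they are at positions $a<b$, Lemmas~\ref{lem:couple} and~\ref{lem:h} give $\Exp{T_1}\leq h(a,b)$, with equality for two-outlier states. When $L=\ell N$ with $\ell\geq2$, each pair $a<b$ corresponds to exactly two such states. So only the maximum and the mean of $h$ remain to be examined.

1) With $u=b-a-N/2$ we have
\[
f(b-a)=\frac{N^3}{16\theta}-\frac{Nu^2}{4\theta}\leq\tfrac32g(\alpha)N^3-\frac{Nu^2}{4}.
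\]
The second term of \eqref{eq:h} is at most $N/2$. The third is either $\theta c$ or $\frac N4(2u+1)$, and both are at most $\frac N4(u^2+2)$. Adding the three bounds proves \eqref{eq:upper}. The uniformity in $\alpha$ holds because $g(\alpha)>1/24$.

2) Take $b=N-1$ and $b-a=\lfloor N/2\rfloor$. The last two terms of \eqref{eq:h} are then nonnegative, and the first is at least $N(N^2-1)/(16\theta)$. This proves \eqref{eq:lower}.

3) Choose the pair $a<b$ uniformly. The distance $d=b-a$ occurs for $N-d$ pairs, and
\[
\sum_{d=1}^{N-1}d(N-d)^2=\frac{N^2(N^2-1)}{12}.
\]
So $d(N-d)$ has mean $N(N+1)/6$, and the first term of \eqref{eq:h} has mean $g(\alpha)N^2(N+1)$. The second has mean zero by symmetry. The event $a=0$ has probability $2/N$, and given this event $b-c$ has mean $\frac12$. The third term therefore has mean $(1-\frac2N)\theta c+\frac12$. The sum of these means is \eqref{eq:mean}. \qed

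\end{document}
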